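# The Exact Price of Safety in Linear Quadratic Adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that learns in a high-stakes setting must obey constraints that depend on the dynamics it is still learning. For linear quadratic adaptive control (LQAC), existing results on this problem bound the rate of regret up to logarithmic factors, against restricted classes of controllers. We determine the optimal regret asymptotically exactly, in any dimension and against the best of all safe controllers, for interval constraints on the expected values of directly actuated outputs. One algorithm is safe forever with probability $1-\delta$ and has regret $(\Gamma+o_p(1))\sqrt{T\log\log T}$. If the horizon is known and $\delta\to0$, its regret is $(\Gamma+o_p(1))\sqrt{T\log(1/\delta)}$. The constant $\Gamma$ is an explicit average of the constraints' shadow prices times a prediction standard error. For Gaussian noise we prove matching lower bounds, constant included: the second expression is optimal at every system, and the first at almost every system and almost all horizons. In particular, binding constraints make anytime learning strictly harder than unconstrained LQAC, where regret $O_p(\sqrt T)$ is attainable.

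## 1 Introduction

### 1.1 Problem statement

A learning controller for a vehicle or a power system must keep certain quantities within limits from its first step onward. Since it does not know the dynamics, it has to leave a margin. This paper asks how large that margin must be and what it costs.

Consider the system
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t=\Theta z_t+\varepsilon_t,\qquad t=1,2,\dots,\tag{1}$$
with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^d$, $z_t=(x_t,u_t)$, fixed $x_1$, and unknown $\Theta=[A,B]$. An algorithm chooses $u_t$ from the observed history, possibly using independent randomization. It pays $z_t^\top Hz_t$, where $H=\operatorname{diag}(Q,R)\succ0$ is known.

Following Schiffer and Janson (2024), we constrain the conditional mean of the next state. Step $t$ is *safe* if
$$G\Theta z_t\in\mathcal D:=\{v\in\mathbb R^m:\ b_j^-\le v_j\le b_j^+\text{ for all }j\}.\tag{2}$$
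The matrix $G$ is known and has unit rows $g_1^\top,\dots,g_m^\top$. The limits are known and satisfy $-\infty\le b_j^-<0<b_j^+\le\infty$. For Gaussian noise, (2) expresses conditional chance constraints on each side of each output $g_j^\top x_{t+1}$. For bounded noise, it expresses hard constraints on these outputs.

Let
$$\mathcal S_T=\{\Theta'\in\mathbb R^{n\times(n+d)}:\ G\Theta'z_t\in\mathcal D\text{ for all }t\le T\}.$$
This random set is convex and decreases in $T$. The algorithm is safe through time $T$ exactly when $\Theta\in\mathcal S_T$. We measure performance by the cumulative regret
$$\mathcal R_T=\sum_{t=1}^T(z_t^\top Hz_t-J),\tag{3}$$
where $J$ is the smallest long-run average cost that can be achieved safely when $\Theta$ is known.

Wang and Janson (2020) derived asymptotically exact regret and prediction regions for an unconstrained LQAC algorithm, and proposed such regions as a basis for safe learning. Two obstacles stand in the way of an exact theory with constraints.

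- The optimal safe controller is nonlinear and has no closed form. Earlier analyses use a restricted benchmark or assume the regularity they need.
- An exact price of safety requires a lower bound on the margin of *every* algorithm. Lower bounds inherited from the unconstrained problem say nothing about margins.

### 1.2 Our contribution

**Exact regret against the best safe controller.** We show that the optimal safe controller is Lipschitz in the state and in the dynamics, and that its closed loop contracts in mean square. We then give a safe algorithm and compute its regret exactly (Theorems 1 and 2). This holds for sub-Gaussian noise, and the optimal controller need not excite the system.

**Matching lower bounds.** For Gaussian noise, no algorithm has a smaller constant (Theorems 3 and 4). The anytime bound makes no assumption on the algorithm. At almost every system, with probability one, the algorithm either violates a constraint or has $\limsup_T\mathcal R_T/\sqrt{T\log\log T}\ge\Gamma$.

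**Estimation error and an observable regret.** We also obtain a central limit theorem for the least-squares estimate, and an exact expression for the regret that can be computed online (Corollaries 1 and 2).

### 1.3 Related work

Here we discuss the closest results. Section 4 covers the wider literature and the origins of our tools.

Without constraints, the optimal rate of regret is $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Wang and Janson (2022) attain $O_p(\sqrt T)$ without knowing the horizon.

Schiffer and Janson (2024, 2025) study constraint (2) for $n=d=1$. They prove high-probability $\tilde O(\sqrt T)$ regret against truncated linear controllers, and, for noise with large support, against classes that satisfy regularity assumptions. Truncating a certainty equivalent control is their device. They also observed that binding constraints speed up estimation.

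In higher dimensions, Dean et al. (2019) and Li et al. (2021) treat robust constraints, the latter with $\tilde O(T^{2/3})$ regret. Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ under marginal chance constraints. These three papers also allow input constraints, and they compare with linear controllers. To our knowledge, no earlier work on safe LQAC identifies the exact order of the regret or its constant.

### 1.4 Preliminaries

**Assumption 1 (Noise).** The $\varepsilon_t$ are i.i.d. with a known law, mean zero and positive definite covariance, and $\mathbb Ee^{a^\top\varepsilon_t}\le e^{\sigma^2|a|^2/2}$ for all $a$. *Gaussian noise* means $\varepsilon_t\sim\mathcal N(0,\sigma^2I_n)$.

**Assumption 2 (Safe stabilizability).** The matrix $GB$ has rank $m$. There is a $K$ such that $G(A+BK)=0$ and $A+BK$ has spectral radius less than one.

Write $\mathcal A$ for the set of $\Theta$ satisfying Assumption 2. It is open (Appendix F.1). If the noise is Gaussian and each output has a finite limit, the second condition says exactly that some stabilizing linear feedback is safe. For scalar systems, Assumption 2 is just $B\ne0$.

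**Proposition 1 (Known dynamics).** *Let $\Theta\in\mathcal A$.*

*(a) There is a unique pair $(J,h)$, with $h$ strongly convex, $\nabla h$ Lipschitz and $\min h=0$, such that*
$$h(x)+J=\min_{u:\ G\Theta z\in\mathcal D}\{z^\top Hz+\bar h(\Theta z)\},\qquad z=(x,u),\quad\bar h(y)=\mathbb Eh(y+\varepsilon_1).\tag{4}$$
*The minimizer $\pi(x)$ is unique. Put $z(x)=(x,\pi(x))$ and $v(x)=G\Theta z(x)$. There is a unique multiplier $\lambda(x)\in\mathbb R^m$ with*
$$2R\pi(x)+B^\top\big(\nabla\bar h(\Theta z(x))+G^\top\lambda(x)\big)=0.\tag{5}$$
*It satisfies $\lambda_j(x)>0$ only if $v_j(x)=b_j^+$, and $\lambda_j(x)<0$ only if $v_j(x)=b_j^-$.*

*(b) Under $\pi$, the state has a unique invariant law $\mu$, which has a finite second moment, and $\mathcal R_T=O_p(\sqrt T)$. Every algorithm, even one that knows $\Theta$, has $\mathcal R_T\ge-O_p(\sqrt T)$ on the event $\{\Theta\in\mathcal S_T\}$.*

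*(c) For Gaussian noise, the constant $\Gamma$ in (6) is positive if and only if the unconstrained linear quadratic regulator violates (2) at some state.*

Let $\Sigma=\mathbb E_{x\sim\mu}[z(x)z(x)^\top]$. Write $M^+$ for the pseudoinverse of a matrix $M$, and $\|z\|_M=\sqrt{z^\top Mz}$. The constant in our results is
$$\boxed{\ \Gamma=2\sqrt2\,\sigma\ \mathbb E_{x\sim\mu}\big[\,\|\lambda(x)\|_1\,\|z(x)\|_{\Sigma^+}\big].\ }\tag{6}$$
We add a subscript, as in $\pi_{\Theta'}$, when these objects are computed for another system.

## 2 Algorithm

The algorithm plans with a rough estimate of the dynamics. It then uses a precise estimate to move the planned outputs away from their limits by the width of a confidence interval.

Its inputs are:

- a closed Frobenius ball $\mathcal K\subset\mathcal A$ and a closed convex prior set $\mathcal P\subset\mathcal K$;
- a probing amplitude $\tau>0$ and a failure probability $\delta\in(0,1/e]$;
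- an integer $k_0$, equal to $\lfloor\log_2T\rfloor$ if the horizon $T$ is known and to $0$ otherwise.

Epoch $k\ge0$ consists of the times $2^k\le t<2^{k+1}$. With $\omega_i=1/((i+3)\log^2(i+3))$, set
$$\ell_k=\log\frac{20}{\delta(\omega_k+\omega_{|k-k_0|})},\qquad N_k=\min\{2^k,\lceil2^{k/2}\ell_k^{1/4}\rceil\},\qquad s_k=\lceil2^k/\ell_k\rceil .$$
For $t$ in epoch $k$, define
$$V_t=\sum_{i=s_k}^{t-1}z_iz_i^\top,\qquad\Lambda_k=\frac1{\ell_k}\Big(N_kI+\sum_{i<s_k}z_iz_i^\top\Big).$$
When $V_t\succ0$, let $\hat\Theta_t=\big(\sum_{i=s_k}^{t-1}x_{i+1}z_i^\top\big)V_t^{-1}$ and
$$\beta_t(a)^2=\min_{\Lambda\in\{I,\Lambda_k\}}\big(1+\operatorname{tr}(V_t^{-1}\Lambda)\big)\big(2a+n\log\det(I+\Lambda^{-1}V_t)\big),\qquad\beta_t=\beta_t(\ell_k).$$

Given a planning model $\bar\Theta$, put $\bar z_t=(x_t,\pi_{\bar\Theta}(x_t))$ and $\bar v_t=G\bar\Theta\bar z_t\in\mathcal D$. Let $b=\min\{1,\min_j|b_j^\pm|\}$. For $\rho\in[0,b/2]$, let $\Pi_\rho$ clip coordinate $j$ to $[b_j^-+\rho,\,b_j^+-\rho]$. For $\Theta'=[A',B']\in\mathcal K$, define
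$$U_t(\Theta',\rho)=\pi_{\bar\Theta}(x_t)+(GB')^+\big(\Pi_\rho\bar v_t-G\Theta'\bar z_t\big).\tag{7}$$
Under the model $\Theta'$, this control has expected output exactly $\Pi_\rho\bar v_t$.

> **Algorithm 1 (Certainty equivalent control with a calibrated margin).** Start with any $\bar\Theta=\bar\Theta_{-1}\in\mathcal P$. In epoch $k=0,1,\dots$:
>
> 1. For the first $N_k$ steps (*probing steps*), play $u_t=U_t(\bar\Theta,b/2)+\tau w_t$, with $w_t$ independent and uniform on $\{-1,1\}^d$.
> 2. Compute a least-squares estimate from these $N_k$ transitions. Let $\bar\Theta=\bar\Theta_k$ be its Frobenius projection onto $\mathcal P$.
> 3. Call a remaining step *certified* if $V_t\succ0$, $\hat\Theta_t\in\mathcal K$, and the equation
> $$\rho=\sigma\beta_t\,\|(x_t,U_t(\hat\Theta_t,\rho))\|_{V_t^{-1}}\tag{8}$$
> has a root in $[0,b/2]$. In that case play $U_t(\hat\Theta_t,\rho_t)$, where $\rho_t$ is the smallest root. Otherwise play $U_t(\bar\Theta,b/2)$.

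The regularizer $\Lambda=I$ alone would give $\beta_t^2$ of order at least $\log T$. The matrix $\Lambda_k$ spends a vanishing fraction of the data on learning the shape of $V_t$. This gives $\beta_t^2\sim2\ell_k$ even when $\Sigma$ is singular.

## 3 Theoretical results

The first result says that the algorithm is safe from its first step.

**Theorem 1.** *Every point of $\mathcal A$ is the centre of a closed ball $\mathcal K\subset\mathcal A$ for which there are $\tau,r_0>0$ with the following property. For every $\delta\in(0,1/e]$, every $k_0\ge0$, and every closed convex $\mathcal P\subset\mathcal K$ of diameter at most $r_0/\sqrt{\log(1/\delta)}$, Algorithm 1 satisfies*
$$\mathbb P_\Theta(\text{every step }t\ge1\text{ is safe})\ge1-\delta\qquad\text{for all }\Theta\in\mathcal P.$$

The proof is in Appendix B.

**Remark 1 (A prior ball cannot have larger order).** Take $x_1=0$, Gaussian noise, and $w=b_1^+-b_1^-<\infty$. For a unit vector $a$, the pair $(x_2,u_2)$ has the same law under $[A,B]$ and $[A+rg_1a^\top,B]$. If $r|a^\top x_2|>w$, no $u_2$ is safe for both. Safety at level $\delta$ for both systems therefore requires $2\delta\ge\mathbb P(|\mathcal N(0,\sigma^2)|>w/r)$. This forces $r=O(1/\sqrt{\log(1/\delta)})$ as $\delta\to0$.

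### 3.1 Parametric expressions

#### 3.1.1 Asymptotically exact expression for the regret

We let $T\to\infty$ with $\Theta$ fixed, in two regimes.

- **Anytime.** Here $\delta$ and $\mathcal P$ are fixed and $k_0=0$. Put $\ell=\log\log T$.
- **Known horizon.** Here $k_0=\lfloor\log_2T\rfloor$, and $\delta=\delta_T\to0$ with $\log(1/\delta_T)=T^{o(1)}$. The set $\mathcal P$ may depend on $T$. Put $\ell=\log(1/\delta_T)$.

**Theorem 2.** *In the setting of Theorem 1, let $\Theta\in\mathcal P$ lie in the interior of $\mathcal K$. In both regimes, Algorithm 1 satisfies*
$$\frac{\mathcal R_T}{\sqrt{T\ell}}\xrightarrow{\ p\ }\Gamma .$$

The proof is in Appendix C. The formula has a direct reading. After $t$ steps, the prediction of an output has standard error $\sigma\|z\|_{\Sigma^+}/\sqrt t$. The margin is $\sqrt{2\ell}$ standard errors, and each unit of margin costs $\|\lambda(x)\|_1$. Summing over $t$ gives (6).

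#### 3.1.2 Matching lower bounds

An algorithm can earn negative regret by violating the constraints. A lower bound must therefore concern the event that it is both safe and cheap. For $\epsilon>0$, let
$$\mathcal B_T=\big\{\Theta\in\mathcal S_T\ \text{ and }\ \mathcal R_T\le(\Gamma-\epsilon)\sqrt{T\ell}\big\}.$$

**Theorem 3 (Known horizon).** *Let the noise be Gaussian, $\Theta\in\mathcal A$, and $\ell=\log(1/\delta_T)\to\infty$ with $\ell=T^{o(1)}$. For each $T$, take any algorithm with $\mathbb P_{\Theta'}(\Theta'\in\mathcal S_T)\ge1-\delta_T$ whenever $\|\Theta'-\Theta\|\le T^{-1/4}$. Then $\mathbb P_\Theta(\mathcal B_T)\to0$ for every $\epsilon>0$.*

**Theorem 4 (Anytime).** *Let the noise be Gaussian and $\ell=\log\log T$. Fix any algorithm. For Lebesgue-almost every $\Theta\in\mathcal A$ and every $\epsilon>0$,*
$$\frac1{\log N}\sum_{T=16}^N\frac{\mathbb P_\Theta(\mathcal B_T)}T\longrightarrow0\qquad\text{as }N\to\infty.\tag{9}$$
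*For such $\Theta$, almost surely on the event that every step is safe,*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt{T\log\log T}}\ge\Gamma.$$

Both theorems are proved in Appendix D. Statement (9) says that $\mathbb P_\Theta(\mathcal B_T)\to0$ along a set of horizons of logarithmic density one. The ball in Theorem 3 is much smaller than the prior sets allowed in Theorem 1, so Theorem 2 matches both lower bounds.

**Remark 2 (Safety changes the rate).** Suppose $\Gamma>0$ and (9) holds. If the algorithm is safe forever with positive probability, its regret is not $O_p(\sqrt T)$. At the known-horizon level $\delta_T=T^{-p}$, the optimal regret is $\Gamma\sqrt{pT\log T}$ to leading order.

#### 3.1.3 Asymptotic distribution of the estimation error

**Corollary 1.** *In Theorem 2, let the noise be Gaussian and $\Sigma\succ0$. The least-squares estimate $\tilde\Theta_T$ from the first $T$ transitions satisfies*
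$$\sqrt T\operatorname{vec}\big((\tilde\Theta_T-\Theta)\Sigma^{1/2}\big)\xrightarrow{\ d\ }\mathcal N(0,\sigma^2I_{n(n+d)}).$$
*If $d=1$, then $\Sigma\succ0$ whenever $\Gamma>0$.*

By comparison, the rate-optimal unconstrained algorithm of Wang and Janson (2020) estimates $B$ at rate $T^{-1/4}$, up to logarithms.

### 3.2 Observable expressions

Let $\hat{\mathcal R}_T$ be the sum of $\|\lambda_{\bar\Theta}(x_t)\|_1\rho_t$ over the certified steps $t\le T$, where $\bar\Theta$ is the planning model in use at time $t$.

**Corollary 2.** *In Theorem 2, $\hat{\mathcal R}_T/\sqrt{T\ell}\xrightarrow{p}\Gamma$. Hence $\mathcal R_T/\hat{\mathcal R}_T\xrightarrow{p}1$ if $\Gamma>0$.*

Both corollaries are proved in Appendix E.

## 4 Detailed review of related work

**Unconstrained LQAC.** Ziemann and Sandberg (2022) prove $\sqrt T$ lower bounds that come from the singular information matrix of the optimal linear controller. Colin et al. (2022) argue for front-loaded exploration. In our problem exploration is a lower-order cost, and the margin determines the leading term.

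**Other models of safe learning.** Restricting actions to those certified by a confidence ellipsoid is standard in safe linear bandits (Amani et al., 2019). Zuo et al. (2026) study instance-dependent regret in Markov decision processes with stepwise constraints. Saligrama (2026) studies when safe controllers can adapt.

**Sequential analysis.** Lemma 5 is the method of mixtures, in the form used by Abbasi-Yadkori et al. (2011). Spending error over geometric epochs follows Darling and Robbins (1967) and Howard et al. (2021). The necessity of an iterated logarithm in sequential testing goes back to Farrell (1964). Our change of measure is of the type used by Lai and Robbins (1985). Passing to almost every parameter by translation is an idea from the theory of superefficiency (Bahadur, 1964).

**Average-cost control.** We construct $h$ by the classical vanishing discount method (Schäl, 1993), and the stationary trajectory by backward iteration (Diaconis and Freedman, 1999).

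## 5 Discussion

The optimal margin has the form of the prediction standard error of Wang and Janson (2020), and its multiplier $\sqrt{2\ell}$ cannot be reduced. Three questions remain open.

1. **Other constraints.** Assumption 2 requires the control to act on the constrained outputs within one step. Our results do not cover input limits or delayed actuation.
2. **Other noise laws and fixed confidence.** The lower bounds are for Gaussian noise. We have also not determined the constant for a known horizon with $\delta$ fixed.
3. **Computation and finite samples.** Algorithm 1 solves (4) once per epoch, and we make no claim about the cost of doing so. The safety guarantee is nonasymptotic, but the regret expressions are only limits.

## Appendix A. Preliminaries

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Constants $c,C>0$ and $\gamma\in(0,1)$ may change from line to line. They never depend on $t,k,T,\delta,k_0$ or $\mathcal P$. Define
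$$\eta_t=u_t-\pi(x_t),\qquad\operatorname{gap}(z)=z^\top Hz+\bar h(\Theta z)-h(x)-J\quad\text{for }z=(x,u).$$

### A.2 Two basic lemmas

**Lemma 1.** *Every point of $\mathcal A$ is the centre of a closed ball $\mathcal K_0\subset\mathcal A$ such that the following hold uniformly over $\Theta,\Theta'\in\mathcal K_0$.*

*(a) The maps $\nabla h,\pi,\lambda$ are $C$-Lipschitz and have norm at most $C(1+|x|)$. Also $h(x)\le C(1+|x|^2)$ and $|x|\le C(1+\sqrt{h(x)})$.*

*(b) $|\pi_\Theta(x)-\pi_{\Theta'}(x)|+|\lambda_\Theta(x)-\lambda_{\Theta'}(x)|\le C\|\Theta-\Theta'\|(1+|x|)$.*

*(c) Under any algorithm, $\sqrt{h(x_{t+1})}\le\gamma\sqrt{h(x_t)}+C(1+|\eta_t|+|\varepsilon_t|)$.*

*(d) Extend the noise to all integer times. There is a stationary ergodic trajectory $z_t^*=z(x_t^*)$ of $\pi$, in which $x_t^*\sim\mu$ is a function of $(\varepsilon_s)_{s<t}$. Under any algorithm, $e_t=z_t-z_t^*$ satisfies*
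$$\mathbb E|e_t|^2\le C\gamma^t+C\sum_{s=1}^t\gamma^{t-s}\,\mathbb E|\eta_s|^2 .$$

**Lemma 2.** *Let $\Theta\in\mathcal A$. The algorithms below may depend on $T$.*

*(a) For every $z=(x,u)$,*
$$c|u-\pi(x)|^2\le\operatorname{gap}(z)-\sum_j\lambda_j(x)\big(v_j(x)-g_j^\top\Theta z\big)\le C|u-\pi(x)|^2.$$
*If $G\Theta z\in\mathcal D$, every term of the sum is nonnegative.*

*(b) If $\sup_t\mathbb E|z_t|^2\le C$, then $\mathcal R_T=\sum_{t\le T}\operatorname{gap}(z_t)+O_p(\sqrt T)$.*

*(c) Let $T_-=T-\sqrt T-1$. For any algorithm, on the event $\{\Theta\in\mathcal S_T,\ \mathcal R_T\le T\}$,*
$$0\le\sum_{t\le T_-}\operatorname{gap}(z_t)\le\mathcal R_T+O_p(\sqrt T).$$

Proposition 1 and Lemmas 1–6 are proved in Appendix F, which uses none of the theorems.

## Appendix B. The proof of Theorem 1

Fix $\tau\in(0,1]$ such that $\tau\sqrt d\,\|B\|\le b/4$ on $\mathcal K_0$. We use three facts about Algorithm 1, each uniform over $\Theta\in\mathcal P$.

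**Lemma 3.** *If the ball $\mathcal K\subset\mathcal K_0$ is small enough, then $\mathbb E\exp(|z_t|^2/C)\le2$ for all $t$.*

Fix such a ball $\mathcal K$, concentric with $\mathcal K_0$.

**Lemma 4.** *Let $W_k$ be the sum of $z_tz_t^\top$ over the probing steps of epoch $k$. For every $p\ge1$,*
$$\mathbb P(W_k\not\succeq cN_kI)\le C_pN_k^{-p},\qquad\mathbb E\|\bar\Theta_k-\Theta\|^4\le CN_k^{-2}.$$

**Lemma 5.** *There are random variables $\zeta_k\ge0$ with $\mathbb P(\zeta_k>a)\le2e^{-a}$ such that, for every $t$ in epoch $k$ with $V_t\succ0$ and every $z$,*
$$|(\hat\Theta_t-\Theta)z|\le\sigma\beta_t(\zeta_k)\|z\|_{V_t^{-1}}.$$

*Proof of Theorem 1.* We have $\sum_i\omega_i\le1/\log2<3/2$, so $\sum_k2e^{-\ell_k}\le\delta/2$. With probability at least $1-\delta/2$, therefore, $\zeta_k\le\ell_k$ for all $k$. At a certified step, $G\hat\Theta_tz_t=\Pi_{\rho_t}\bar v_t$. By Lemma 5 and (8), each coordinate of $G\Theta z_t$ is then within $\rho_t$ of this vector. So every certified step is safe.

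At any other step, each coordinate of $G\bar\Theta z_t$ lies at least $b/4$ inside its limits. It suffices to show that $\|\bar\Theta-\Theta\|\,|z_t|\le b/4$. Put $a=\log(1/\delta)\ge1$.

By Lemma 3 and a union bound, there is a $C_1$ such that, with probability at least $1-\delta/4$,
$$|z_t|\le C_1\sqrt{k+a}\qquad\text{for all }k\text{ and all }t\text{ in epoch }k.$$
Since $N_k\ge2^{k/2}$, Lemma 4 and Markov's inequality give
$$\mathbb P\Big(\max_{i\in\{k-1,k\}}\|\bar\Theta_i-\Theta\|>\frac b{4C_1\sqrt{2k}}\text{ for some }k>C_2a\Big)\le C\sum_{k>C_2a}k^22^{-k}\le\frac\delta4$$
for a large enough $C_2\ge1$. This handles the epochs $k>C_2a$.

For $k\le C_2a$, the diameter bound gives $\|\bar\Theta-\Theta\|\,|z_t|\le r_0C_1\sqrt{C_2+1}$. Choose $r_0$ to make this equal to $b/4$. ∎

## Appendix C. The proof of Theorem 2

### C.1 Proof outline

By Lemmas 2(b) and 3, it is enough to evaluate $\sum_{t\le T}\operatorname{gap}(z_t)$. We show that the trajectory is close to $z_t^*$, compute the margin $\rho_t$, and then sum the gaps.

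Let $k_T=\lfloor\log_2T\rfloor$ and $\langle k\rangle=k_T-k+1$, and run the algorithm to the end of epoch $k_T$. Let $I_k$ be the set of non-probing steps of epoch $k$. In both regimes and for large $T$, the definition of $\ell_k$ gives $\ell_k\le C\ell\langle k\rangle$ for all $k\le k_T$. It also gives
$$\ell_k\ge\ell/2,\qquad|\ell_k/\ell-1|\le o(1)\langle k\rangle\qquad\text{for }k_T/8\le k\le k_T.\tag{10}$$

For variables indexed by $\lfloor k_T/2\rfloor\le k\le k_T$, write $X_k=O^*(a_k)$ if
$$\max_k\frac{|X_k|}{a_k\langle k\rangle^p}=O_p(1)\qquad\text{for some fixed }p.$$
Write $X_k=o^*(a_k)$ if the same holds with $o_p(1)$. For variables indexed by $t\in I_k$, the maximum is also over $t$. The usual rules for sums and products apply. We use two further facts.

- If $\mathbb E|X_k|\le Ca_k\langle k\rangle^p$, then $X_k=O^*(a_k)$, because $\sum_k\langle k\rangle^{-2}$ is bounded.
- If $X_k=o^*(2^{k/2}\sqrt\ell)$, then $\sum_kX_k=o_p(\sqrt{T\ell})$.

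### C.2 The trajectory is close to the optimal one

Let $\mathcal E$ be the event that $|z_t|\le\log T$ for all $t<2T$, and that $W_k\succeq cN_kI$ and $\zeta_k\le\log^2T$ for all $k_T/8\le k\le k_T$. Lemmas 3–5 give $\mathbb P(\mathcal E^c)=O(T^{-4})$.

Work on $\mathcal E$, with $k_T/8\le k\le k_T$ and $t\in I_k$. Then $V_t\succeq cN_kI$ and $N_k\ge cT^{1/16}$. Taking $\Lambda=I$ shows that $\beta_t$ and $\beta_t(\zeta_k)$ are at most $T^{o(1)}$. Hence $\|\hat\Theta_t-\Theta\|=o(1)$ uniformly, so $\hat\Theta_t\in\mathcal K$. The right side of (8) is continuous in $\rho$ and uniformly $o(1)$, so (8) has a root. For large $T$, step $t$ is therefore certified.

Put
$$\xi_t=|(\hat\Theta_t-\Theta)z_t|,\qquad\kappa_t=\|\bar\Theta_k-\Theta\|(1+|x_t|).$$
Clipping moves each coordinate of $\bar v_t$ by at most $\rho_t$. Thus (7) gives
$$|z_t-\bar z_t|\le C\big(\rho_t+\kappa_t+\xi_t+\|\hat\Theta_t-\Theta\|\,|z_t-\bar z_t|\big).$$
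Absorbing the last term and using Lemma 1(b), we get
$$|\eta_t|\le C(\rho_t+\xi_t+\kappa_t).\tag{11}$$

We have $\|z_t\|_{V_t^{-1}}\le1$ and $\det(V_t+z_tz_t^\top)=(1+\|z_t\|^2_{V_t^{-1}})\det V_t$. Telescoping the logarithms gives $\sum_{t\in I_k}\|z_t\|^2_{V_t^{-1}}\le C\log T$. Together with Lemmas 3–5, this yields
$$\sum_{t\in I_k}(\rho_t^2+\xi_t^2)\le T^{o(1)}\ \text{ on }\mathcal E,\qquad\mathbb E\sum_{t\in I_k}\kappa_t^2\le\frac{C2^k}{N_k}\le C2^{k/2}\ell^{-1/4}.\tag{12}$$
Using the Cauchy–Schwarz inequality on $\mathcal E^c$, we conclude that $\sum_{t\in I_k}\mathbb E|\eta_t|^2\le C2^{k/2}\ell^{-1/4}$.

From now on $\lfloor k_T/2\rfloor\le k\le k_T$. Let $E_k=\sum_{t<2^{k+1}}|e_t|^2$, and let $E_k'$ be the same sum over non-probing steps only. Apply Lemma 1(d), noting that $\mathbb E|\eta_s|^2\le C$ for every $s$. The epochs before $k_T/8$ contribute $O(T^{1/8})$ to $\mathbb EE_k'$. Each probing block contributes $O(1)$, because its effect decays geometrically once the block ends. Therefore
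$$\mathbb EE_k'\le C2^{k/2}\ell^{-1/4},\qquad\mathbb EE_k\le\mathbb EE_k'+C\sum_{i\le k}N_i\le C2^{k/2}\ell^{1/4}\langle k\rangle.\tag{13}$$
In particular $E_k=O^*(N_k)$ and $E_k'=O^*(N_k\ell^{-1/2})$.

### C.3 The margin

We continue on $\mathcal E$. Let $\Sigma_t^*=\sum_{i=1}^{t-1}z_i^*z_i^{*\top}$. Each $z_i^*$ lies in the range of $\Sigma$ almost surely. The ergodic theorem therefore gives, uniformly in $t\ge T^{1/4}$,
$$(1-o_p(1))\,t\Sigma\preceq\Sigma_t^*\preceq(1+o_p(1))\,t\Sigma.\tag{14}$$
This applies at $t=s_k$ too, since $s_k\ge T^{1/2-o(1)}$.

**The Gram matrix.** For $t\in I_k$, let $V_t^*$ be the sum of $z_i^*z_i^{*\top}$ over non-probing $i\in[s_k,t)$. Since $z_i^*z_i^{*\top}\preceq\|z_i^*\|_{\Sigma^+}^2\Sigma$, the omitted probing terms total at most $O^*(N_k)\Sigma$. Uniformly in $k$ and $t$, we have $N_k/t\le T^{-1/4+o(1)}$ and $s_k/t\to0$. Hence $V_t^*\succeq(1-o_p(1))t\Sigma$ uniformly.

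For any $\alpha>0$,
$$z_i^*z_i^{*\top}\preceq(1+\alpha)z_iz_i^\top+(1+\alpha^{-1})|e_i|^2I,\tag{15}$$
and the same holds with $z_i$ and $z_i^*$ exchanged. Take $\alpha=E_k'/(cN_k)=o^*(1)$, where $c$ is the constant in the definition of $\mathcal E$. Summing (15) gives
$$V_t^*\preceq(1+\alpha)(V_t-W_k+cN_kI)\preceq(1+\alpha)V_t.$$
For an upper bound on $V_t$, use the exchanged form with $\alpha=T^{-1/8}$, together with (13) and (14). We obtain
$$t\Sigma\preceq(1+o^*(1))V_t,\qquad V_t\preceq t\Sigma+o_p(t)I,\tag{16}$$
where the last bound is uniform in $k$ and $t$.

Recall that $\|z\|_{V^{-1}}=\sup_{a\ne0}a^\top z/\|a\|_V$. For $z$ in the range of $\Sigma$, bound this above using $a^\top z\le\|a\|_\Sigma\|z\|_{\Sigma^+}$, and below by choosing $a=\Sigma^+z$. Then (16) gives
$$\|z_t^*\|_{V_t^{-1}}=(1+o^*(1))\,\|z_t^*\|_{\Sigma^+}/\sqrt t.\tag{17}$$

**The radius.** Let $D_k=2^k\Sigma+N_kI$. By (13)–(15), $\sum_{i<2^{k+1}}z_iz_i^\top\preceq O^*(1)D_k$. By (16) and $V_t\succeq cN_kI$, we have $D_k\preceq O^*(1)V_t$. Hence
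$$\operatorname{tr}(V_t^{-1}\Lambda_k)=O^*(1/\ell).$$
In the other direction, with probability tending to one,
$$\tfrac12s_k\Sigma\preceq\Sigma_{s_k}^*\preceq2\sum_{i<s_k}z_iz_i^\top+2E_kI\preceq O^*(\ell)\Lambda_k .$$
Since $2^k\le\ell_ks_k$ and $N_kI\preceq\ell_k\Lambda_k$, it follows that $V_t\preceq O^*(1)D_k\preceq O^*(\ell^2)\Lambda_k$. Thus
$$\log\det(I+\Lambda_k^{-1}V_t)=O^*(\log\ell).$$
Finally, $\beta_t^2\ge2\ell_k$ and $\zeta_k=O^*(1)$. With (10), these bounds give
$$\beta_t=(1+o^*(1))\sqrt{2\ell},\qquad\xi_t\le\frac{\beta_t(\zeta_k)}{\beta_t}\rho_t=o^*(1)\rho_t.\tag{18}$$

### C.4 Summing the gaps

Fix $t\in I_k$ and a coordinate $j$ with $\lambda_j(x_t)>0$, so that $v_j(x_t)=b_j^+$. The definition of clipping gives
$$\rho_t\le b_j^+-(\Pi_{\rho_t}\bar v_t)_j\le\rho_t+(b_j^+-\bar v_{t,j}).$$
If $\bar v_{t,j}<b_j^+$, then $\lambda_{\bar\Theta,j}(x_t)\le0$. So in every case Lemma 1(b) yields
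$$\lambda_j(x_t)(b_j^+-\bar v_{t,j})\le|\lambda_j(x_t)-\lambda_{\bar\Theta,j}(x_t)|\,|v_j(x_t)-\bar v_{t,j}|\le C\kappa_t^2.$$
Negative multipliers are symmetric. Each coordinate of $G\Theta z_t$ is within $\xi_t$ of $\Pi_{\rho_t}\bar v_t$. Lemma 2(a) and (11) now give
$$\big|\operatorname{gap}(z_t)-\|\lambda(x_t)\|_1\rho_t\big|\le\|\lambda(x_t)\|_1\xi_t+C(\rho_t^2+\xi_t^2+\kappa_t^2).\tag{19}$$

Consider $\sum_{t\in I_k}\|\lambda(x_t)\|_1\rho_t$, where $\rho_t=\sigma\beta_t\|z_t\|_{V_t^{-1}}$. Replacing $\lambda(x_t)$ by $\lambda(x_t^*)$ causes a total absolute error of at most
$$C\sum_{t\in I_k}(|e_t|^2+\rho_t^2)=O^*(2^{k/2}).$$
Replacing $z_t$ by $z_t^*$ then causes a total absolute error of at most
$$C\max_{t\in I_k}\beta_t\,\Big(\sum_{t\in I_k}|\lambda(x_t^*)|^2\Big)^{1/2}\Big(\frac{E_k'}{N_k}\Big)^{1/2}=O^*(2^{k/2}\ell^{1/4}).$$
Put $f(x)=\|\lambda(x)\|_1\|z(x)\|_{\Sigma^+}$. By (17) and (18),
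$$\sum_{t\in I_k}\Big|\|\lambda(x_t)\|_1\rho_t-\sigma\sqrt{2\ell/t}\,f(x_t^*)\Big|=o^*(2^{k/2}\sqrt\ell).\tag{20}$$
By (12), (18) and (19), the same holds with $\operatorname{gap}(z_t)$ in place of $\|\lambda(x_t)\|_1\rho_t$.

The steps not yet covered are the probing steps and the steps before epoch $\lfloor k_T/2\rfloor$. There are $O(\sqrt T\ell^{1/4})$ of them. Both $|\operatorname{gap}(z_t)|$ and $f(x_t^*)$ have bounded expectation, and the sum of $t^{-1/2}$ over these steps is $o(\sqrt T)$. These steps therefore contribute $o_p(\sqrt{T\ell})$ to both sums in
$$\sum_{t\le T}\operatorname{gap}(z_t)=\sigma\sqrt{2\ell}\sum_{t\le T}\frac{f(x_t^*)}{\sqrt t}+o_p(\sqrt{T\ell}).$$
By the ergodic theorem and summation by parts, the last sum is $2\sqrt T(\mathbb E_\mu f+o_p(1))$. ∎

## Appendix D. The proofs of Theorems 3 and 4

### D.1 Proof outline

A trajectory that is too cheap must be unsafe for some nearby system that the data cannot exclude. We make this precise and then change measure.

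Put $\nu_T=\sigma\sqrt{2\ell/T}$. A *test* is a triple $(s,F,\vartheta)$, where $s,\vartheta\in(0,1)$ are rational and $F=g_ja^\top$ for some $j$ and some $a\in\mathbb Q^{n+d}$. There are countably many tests. For a given test, define the event
$$\mathcal W_T(\Theta)=\Big\{\Theta\in\mathcal S_{sT},\quad\Theta+\nu_TF\notin\mathcal S_{sT},\quad\sum_{t\le sT}|Fz_t|^2\le\vartheta T\Big\}.$$

**Lemma 6.** *For each $\Theta\in\mathcal A$ and $\epsilon>0$, there is a finite set of tests with the following property. For any sequence of algorithms and any $\ell\to\infty$ with $\ell=o(T)$,*
$$\mathbb P_\Theta(\mathcal B_T)\le\sum_{\text{tests}}\mathbb P_\Theta(\mathcal W_T(\Theta))+o(1).$$

Fix a test. Choose $\chi>1$ and $q<1$ with $\chi^2\vartheta<q$, and put $\Theta'=\Theta+\chi\nu_TF$. The log-likelihood ratio of $\Theta$ to $\Theta'$ for the first $\lfloor sT\rfloor$ transitions is
$$\frac{\chi^2\nu_T^2}{2\sigma^2}\sum_{t\le sT}|Fz_t|^2-\frac{\chi\nu_T}{\sigma^2}\sum_{t\le sT}(x_{t+1}-\Theta z_t)^\top Fz_t .$$
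On $\mathcal W_T(\Theta)$, the first term is at most $\chi^2\vartheta\ell$.

In the second term, insert the indicators of $\{\sum_{i\le t}|Fz_i|^2\le\vartheta T\}$. This changes nothing on $\mathcal W_T(\Theta)$. It produces a $\mathbb P_\Theta$-martingale with variance at most $2\ell$. By Chebyshev's inequality, the log-likelihood ratio is at most $q\ell$ on $\mathcal W_T(\Theta)$, except on a set of $\mathbb P_\Theta$-probability at most $C/\ell$. Therefore
$$\mathbb P_\Theta(\mathcal W_T(\Theta))\le e^{q\ell}\psi_T(\Theta)+C/\ell,\qquad\psi_T(\Theta):=\mathbb P_{\Theta+\chi\nu_TF}(\mathcal W_T(\Theta)).\tag{21}$$

### D.2 Known horizon

On $\mathcal W_T(\Theta)$, convexity of $\mathcal S_{sT}$ implies $\Theta'\notin\mathcal S_{sT}$. For large $T$ we have $\|\Theta'-\Theta\|\le T^{-1/4}$, and so $\psi_T(\Theta)\le\delta_T=e^{-\ell}$. The right side of (21) tends to zero, and Lemma 6 proves Theorem 3. ∎

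### D.3 Anytime

Fix a test, an arbitrary matrix $\Theta'$, and a trajectory. Suppose that $\mathcal W_T(\Theta'-\chi\nu_TF)$ occurs at two horizons $T_2>T_1\ge16$. Since $\mathcal S_{sT_2}\subset\mathcal S_{sT_1}$, the convex set $\mathcal S_{sT_1}$ contains both
$$\Theta'-\chi\nu_{T_1}F\qquad\text{and}\qquad\Theta'-\chi\nu_{T_2}F.$$
It does not contain $\Theta'-(\chi-1)\nu_{T_1}F$. This forces $\chi\nu_{T_2}>(\chi-1)\nu_{T_1}$.

With $r=T_2/T_1$, we have $(\nu_{T_2}/\nu_{T_1})^2\le(1+\log r)/r$. So $r$ is bounded by a constant depending only on $\chi$. On every trajectory, the sum of $1/T$ over the horizons at which the event occurs is therefore at most a constant. Taking expectations under $\mathbb P_{\Theta'}$ gives
$$\sum_{T\ge16}\frac{\psi_T(\Theta'-\chi\nu_TF)}T\le C\qquad\text{for every }\Theta'.$$

Integrate over $\Theta'$ in a large ball and translate each term. The shifts $\chi\nu_TF$ are bounded, so $\sum_T\psi_T(\Theta)/T$ is locally integrable in $\Theta$. It is thus finite for almost every $\Theta$, simultaneously for all tests. For such $\Theta$, (21) gives
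$$\sum_{T=16}^N\frac{\mathbb P_\Theta(\mathcal W_T(\Theta))}T\le(\log N)^q\sum_{T\ge16}\frac{\psi_T(\Theta)}T+\sum_{T=16}^N\frac C{T\log\log T}=o(\log N).$$
Lemma 6 now yields (9).

In particular $\liminf_T\mathbb P_\Theta(\mathcal B_T)=0$. By Fatou's lemma, the probability that $\mathcal B_T$ holds for all large $T$ is zero. Letting $\epsilon\downarrow0$ along a sequence proves the last claim of Theorem 4. ∎

## Appendix E. The proofs of the corollaries

**Corollary 1.** By (13), $\mathbb E\sum_{t\le T}|e_t|^2=o(T)$. Hence $T^{-1}\sum_{t\le T}z_tz_t^\top\to\Sigma$ in probability, and the martingale $\sum_{t\le T}\varepsilon_te_t^\top$ is $o_p(\sqrt T)$. The matrices $\varepsilon_tz_t^{*\top}$ are stationary, ergodic, square-integrable martingale differences. Their sum divided by $\sqrt T$ is therefore asymptotically normal, with the covariance of a single term (Billingsley, 1961). That covariance is $\Sigma\otimes\sigma^2I_n$, which gives the stated limit.

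Now let $d=1$, so that $m=1$, and suppose $\Sigma$ is singular. Since $\mu$ has full support and $\pi$ is continuous, $\pi$ is linear. Then $v$ is a linear map into $\mathcal D$, so either $v\equiv0$ or $\mathcal D=\mathbb R$. In both cases $\lambda\equiv0$ and $\Gamma=0$. ∎

**Corollary 2.** Replacing $\lambda_{\bar\Theta}$ by $\lambda$ changes the term at time $t\in I_k$ by at most $C\kappa_t\rho_t$. By (12), these changes sum to $O_p(\sqrt T)$ over the epochs $k\ge\lfloor k_T/2\rfloor$. The earlier steps contribute $O_p(\sqrt T)$ because $\rho_t\le b/2$. Now apply (20) and the last paragraph of Appendix C.4. ∎

## Appendix F. The proofs of Proposition 1 and the lemmas

### F.1 Proposition 1(a) and Lemma 1

Let $K_\circ$ be a gain as in Assumption 2 at the centre of $\mathcal K_0$. For nearby $\Theta$, put
$$K=K_\circ-(GB)^+G(A+BK_\circ),\qquad L=A+BK.$$
These matrices are smooth in $\Theta$, and $GL=0$. On a small enough ball $\mathcal K_0$, all the $L$ are uniform contractions in one fixed norm. Thus $\mathcal K_0\subset\mathcal A$, which shows that $\mathcal A$ is open. Moreover $\|L^i\|\le C\gamma^i$, and $\Theta\mapsto L^i$ is $C\gamma^i$-Lipschitz. Let $P$ solve $P=Q+K^\top RK+L^\top PL$, and put $J_0=\mathbb E\varepsilon_1^\top P\varepsilon_1$.

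**Step 1: existence.** Let $\mathcal C$ be the class of nonnegative convex functions $f$ with
$$f(x+a)+f(x-a)-2f(x)\le2a^\top Pa\qquad\text{for all }x,a.$$
Such functions have $2\|P\|$-Lipschitz gradients. Let $\mathcal Tf$ be the right side of (4) with $f$ in place of $h$.

For $f\in\mathcal C$, the function $\mathcal Tf(x)-x^\top Qx$ is nonnegative, and it is convex as a partial minimum of a convex function. If $z$ is optimal at $x$, then $z\pm(a,Ka)$ is feasible at $x\pm a$, because $GL=0$. The second difference of $\mathcal Tf$ is therefore at most
$$2a^\top(Q+K^\top RK+L^\top PL)a=2a^\top Pa.$$
So $\mathcal T$ maps $\mathcal C$ into itself.

The operator $\mathcal T$ is also continuous under pointwise convergence in $\mathcal C$. Indeed, a convergent sequence has a common quadratic bound. The expectations then converge locally uniformly, and $R\succ0$ keeps the minimizers bounded.

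For $\alpha\in(0,1)$, iterate $f\mapsto\mathcal T(\alpha f)$ from zero. The iterates increase, and the choice $u=Kx$ bounds them by $x^\top Px+J_0/(1-\alpha)$. Their limit $f_\alpha\in\mathcal C$ satisfies $f_\alpha=\mathcal T(\alpha f_\alpha)$. If it attains its minimum $m_\alpha$ at $x_\alpha$, then
$$x_\alpha^\top Qx_\alpha\le(1-\alpha)m_\alpha\le J_0.$$
The functions $h_\alpha=f_\alpha-m_\alpha$ satisfy
$$0\le h_\alpha(x)\le\|P\|\,|x-x_\alpha|^2,\qquad h_\alpha+(1-\alpha)m_\alpha=\mathcal T(\alpha h_\alpha).$$
A subsequential limit as $\alpha\uparrow1$ solves (4), with $h\in\mathcal C$ and $0\le J\le J_0$. The function $h(x)-x^\top Qx$ is convex, and $h$ vanishes at a point of norm at most $C$. This gives the bounds on $h$ and $\nabla h$ in Lemma 1(a).

**Step 2: optimality conditions.** The minimizer in (4) is unique since $R\succ0$. It grows at most linearly since $\pi^\top R\pi\le h+J$. The Karush–Kuhn–Tucker conditions give (5) and the sign conditions on $\lambda$. As $(GB)^\top$ is injective, $\lambda$ is unique and grows at most linearly.

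Write $z=z(x)$, $y=\Theta z$ and $p=\nabla\bar h(y)+G^\top\lambda(x)$. The vector $2Hz+\Theta^\top p$ is a subgradient, in $(x,u)$ jointly, of the constrained objective in (4). Its $u$-component vanishes, so its $x$-component is a subgradient of $h$. Hence
$$2Hz+\Theta^\top p=(\nabla h(x),0).\tag{22}$$
Any two pairs $(v,\lambda)$ and $(v',\lambda')$ with $v,v'\in\mathcal D$ that obey the sign conditions satisfy
$$(\lambda-\lambda')^\top(v-v')\ge0.\tag{23}$$

**Step 3: part (c).** By Jensen's inequality, (4), and $h(x)\le C(1+x^\top Qx)$,
$$h(y)\le\bar h(y)\le h(x)+J-x^\top Qx\le\gamma^2h(x)+C.$$
The function $\sqrt h$ is Lipschitz, because $|\nabla h|^2\le4\|P\|h$. Since $x_{t+1}=\Theta z(x_t)+B\eta_t+\varepsilon_t$, part (c) follows. In particular, a trajectory of $\pi$ started at $x$ has second moments at most $C(1+|x|^2)$.

**Step 4: contraction and part (d).** Define
$$D(x,x')=(\nabla h(x)-\nabla h(x'))^\top(x-x').$$
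This lies between $c|x-x'|^2$ and $C|x-x'|^2$. Subtract (22) at $x'$ from (22) at $x$, multiply by $z-z'$, and use (23). This gives
$$D(x,x')\ge2\|z-z'\|_H^2+\mathbb ED(y+\varepsilon_1,y'+\varepsilon_1).$$
So $\pi$ is Lipschitz, and by (5) so is $\lambda$. This completes part (a). The inequality also shows that $D$ contracts in expectation by a fixed factor. Two trajectories of $\pi$ driven by the same noise therefore satisfy
$$\mathbb E\big[|x_{s+i}-x'_{s+i}|^2\,\big|\,x_s,x'_s\big]\le C\gamma^{2i}|x_s-x'_s|^2.\tag{24}$$

By (24), the trajectories started from $0$ at time $-N$ converge in $L^2$ as $N\to\infty$. The limit $x_t^*$ is a fixed function of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$, so it is stationary and ergodic. By (24) again, its law $\mu$ is the only invariant law.

Given an algorithm, let $x^{(s)}$ be the trajectory that follows it before time $s$ and follows $\pi$ from time $s$ on. At time $s+1$, the trajectories $x^{(s+1)}$ and $x^{(s)}$ differ by $B\eta_s$. Telescoping over $s$ and applying (24) gives
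$$(\mathbb E|x_t-x_t^*|^2)^{1/2}\le C\gamma^t+C\sum_{s<t}\gamma^{t-s}(\mathbb E|\eta_s|^2)^{1/2}.$$
Part (d) follows from the Cauchy–Schwarz inequality and $|e_t|\le C|x_t-x_t^*|+|\eta_t|$.

**Step 5: part (b) and uniqueness.** Start the systems $\Theta$ and $\Theta'$ at the same state $x$ at time $0$. Drive them with the same noise, each under its own optimal controller. Let $q_t=\nabla h(x_t)$, and let $p_t$ and $\lambda_t$ be as in Step 2. Primes refer to $\Theta'$, and tildes denote differences, as in $\tilde z_t=z_t-z_t'$.

For $\alpha\in[(1+\gamma)/2,1)$ and a process $a$, define
$$[a]^2=\sum_{t\ge0}\alpha^{2t}\,\mathbb E|a_t|^2,\qquad M=\frac{\|\Theta-\Theta'\|(1+|x|)}{\sqrt{1-\alpha}}.$$
By Step 3, all these processes have norm at most $C(1+|x|)/\sqrt{1-\alpha}$.

Let $\mathbb E_t$ denote expectation given the noise before time $t$, so that $\nabla\bar h(\Theta z_t)=\mathbb E_tq_{t+1}$. Multiplying (22) by $[I,K^\top]$ and using $GL=0$ gives
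$$q_t=2[I,K^\top]Hz_t+L^\top\mathbb E_tq_{t+1}=2\sum_{i\ge0}(L^\top)^i[I,K^\top]H\,\mathbb E_tz_{t+i}.$$
A shift by $i$ steps multiplies $[\,\cdot\,]$ by at most $\alpha^{-i}$. The last display and (5) therefore imply
$$[\tilde q]+[\tilde\lambda]+[\tilde p]\le C([\tilde z]+M),\tag{25}$$
with $C$ independent of $\alpha$.

Put $\Delta_t=\mathbb E\,\tilde q_t^\top\tilde x_t$. We have the identity
$$(\Theta^\top p_t-\Theta'^\top p'_t)^\top\tilde z_t=\tilde p_t^\top\tilde x_{t+1}-\tilde p_t^\top(\Theta-\Theta')z'_t+p_t'^\top(\Theta-\Theta')\tilde z_t.$$
The vector $\tilde x_{t+1}=\Theta z_t-\Theta'z_t'$ is known at time $t$, so (23) gives $\mathbb E\,\tilde p_t^\top\tilde x_{t+1}\ge\Delta_{t+1}$. Subtracting the two versions of (22) and multiplying by $\tilde z_t$ now yields
$$2\,\mathbb E\|\tilde z_t\|_H^2\le\Delta_t-\Delta_{t+1}+\|\Theta-\Theta'\|\,\mathbb E\big(|\tilde p_t||z'_t|+|p'_t||\tilde z_t|\big).$$
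Since $\Delta_0=0$,
$$\sum_{t\ge0}\alpha^{2t}(\Delta_t-\Delta_{t+1})=-(\alpha^{-2}-1)\sum_{t\ge1}\alpha^{2t}\Delta_t\le C(1-\alpha)[\tilde q][\tilde z].$$
Combining these bounds with (25),
$$c[\tilde z]^2\le C(1-\alpha)[\tilde z]([\tilde z]+M)+CM([\tilde z]+M).$$
Fix $\alpha$ close enough to one. Then $[\tilde z]\le CM$, and (25) gives $[\tilde\lambda]+[\tilde q]\le CM$. The terms with $t=0$ prove part (b).

Steps 2–5 apply to any solution of (4) of the kind described in Proposition 1(a), with constants depending on that solution. For two such solutions with $\Theta'=\Theta$, we have $M=0$, so their gradients agree. This proves uniqueness. ∎

### F.2 Lemma 2 and Proposition 1(b), (c)

**Lemma 2(a).** The function $u\mapsto\operatorname{gap}(x,u)$ is strongly convex, has a Lipschitz gradient, and vanishes at $\pi(x)$. By (5), its gradient there is $-(GB)^\top\lambda(x)$. This proves the two inequalities. Nonnegativity of the terms follows from the sign conditions.

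**Lemma 2(b).** Let $M_T=\sum_{t\le T}(h(x_{t+1})-\bar h(\Theta z_t))$. Then
$$\mathcal R_T=\sum_{t\le T}\operatorname{gap}(z_t)+M_T+h(x_1)-h(x_{T+1}).\tag{26}$$
The increments of $M$ have conditional mean zero and conditional variance at most $C(1+|z_t|^2)$. Thus $M_T=O_p(\sqrt T)$, while $h(x_{T+1})=O_p(1)$.

**Lemma 2(c).** On the stated event, $\sum_{t\le T}|z_t|^2\le CT$. Stop $M$ just before this bound is first exceeded and apply Doob's inequality. This shows that $\max_{t\le T}|M_t|=O_p(\sqrt T)$ on the event.

By averaging, some $t'\in[T-\sqrt T,T]$ has $|x_{t'}|^2\le C\sqrt T$. Costs are nonnegative, so $\mathcal R_{t'-1}\le\mathcal R_T+J(\sqrt T+1)$. Apply (26) at time $t'-1\ge T_-$, and use that the gaps of safe steps are nonnegative.

**Proposition 1(b).** The claims about $\mu$ were proved in Step 4. Under $\pi$ all gaps vanish. The two regret claims therefore follow from Lemma 2(b) and (c).

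**Proposition 1(c).** For Gaussian noise, $\mu$ has a positive density and $\|z(x)\|_{\Sigma^+}>0$ almost everywhere. So $\Gamma=0$ if and only if $\lambda\equiv0$.

If $\lambda\equiv0$, then $h$ solves (4) with $\mathcal D=\mathbb R^m$. By uniqueness, $\pi$ is the unconstrained regulator, which is therefore safe. Conversely, if that regulator is safe at every state, its quadratic value function solves (4) with zero multiplier. ∎

### F.3 Lemmas 3, 4 and 5

**Lemma 3.** Every model used in (7) lies in $\mathcal K$. By Lemma 1(a) and (b), at every step
$$|\eta_t|\le C+C\operatorname{diam}(\mathcal K)(1+|x_t|),$$
where $C$ is determined by $\mathcal K_0$. If the diameter is small, the term in $|x_t|$ can be absorbed into the contraction in Lemma 1(c). This gives
$$|z_t|\le C+C\sum_{s<t}\gamma^{t-s}|\varepsilon_s|.$$
The claim follows from Assumption 1 and Jensen's inequality. ∎

**Lemma 4.** Consider a probing step other than the first of its epoch, and condition on $z_1,\dots,z_{t-1}$. Then $u_t=\phi(x_t)+\tau w_t$ for a fixed $C$-Lipschitz map $\phi$. For a unit vector $a=(a_1,a_2)$, the conditional standard deviation of $a^\top z_t$ is at least
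$$\max\{\tau|a_2|,\ c|a_1|-C|a_2|\},$$
which is bounded away from zero. The conditional expectations of the terms of $W_k$ therefore sum to at least $c(N_k-1)I$.

By Burkholder's inequality and Lemma 3, $W_k$ differs from this sum by at most $C_p\sqrt{N_k}$ in $L^p$. Markov's inequality proves the first claim.

The same moment bound holds for $\sum\varepsilon_tz_t^\top$ over the block. When $W_k\succeq cN_kI$, the least-squares error is at most the norm of this sum divided by $cN_k$, and projection onto $\mathcal P$ does not increase it. Otherwise the error is at most $\operatorname{diam}(\mathcal K)$. This proves the second claim. ∎

**Lemma 5.** Let $Y_t=\sum_{i=s_k}^{t-1}\varepsilon_iz_i^\top$, and define $V_t$ by its epoch-$k$ formula for all $t\ge s_k$. By Assumption 1, for each fixed matrix $F$ the process
$$\exp\Big(\frac{\operatorname{tr}(FY_t^\top)}{\sigma^2}-\frac{\operatorname{tr}(FV_tF^\top)}{2\sigma^2}\Big)$$
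is a supermartingale that equals one at $t=s_k$. Both choices of $\Lambda$ are known at time $s_k$. Averaging over $F$ with independent $\mathcal N(0,\sigma^2\Lambda^{-1})$ rows gives the supermartingale
$$\det(I+\Lambda^{-1}V_t)^{-n/2}\exp\Big(\frac{\operatorname{tr}\big(Y_t(V_t+\Lambda)^{-1}Y_t^\top\big)}{2\sigma^2}\Big).$$
Let $\zeta_k$ be the logarithm of its supremum over $t$ and over the two choices of $\Lambda$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\zeta_k>a)\le2e^{-a}$.

Since $V_t+\Lambda\preceq(1+\operatorname{tr}(V_t^{-1}\Lambda))V_t$, we get $\|Y_tV_t^{-1/2}\|\le\sigma\beta_t(\zeta_k)$. The claim follows from $\hat\Theta_t-\Theta=Y_tV_t^{-1}$. ∎

### F.4 Lemma 6

**A cheap safe trajectory is close to the optimal one.** By Lemma 2(c) and (a), outside an event of probability $o(1)$, the event $\mathcal B_T$ implies
$$\sum_{t\le T_-}\operatorname{gap}(z_t)\le(\Gamma-\epsilon/2)\sqrt{T\ell},\qquad\sum_{t\le T_-}|\eta_t|^2\le C\sqrt{T\ell}.\tag{27}$$
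Modify the algorithm so that it switches permanently to $\pi$ just before the second bound would be exceeded. By Lemma 1(d), the modified algorithm has $\mathbb E\sum_{t\le T_-}|e_t|^2=O(\sqrt{T\ell})=o(T)$. The two algorithms agree through time $T_-$ when (27) holds. So on $\mathcal B_T$ we have $\sum_{t\le T_-}|e_t|^2=o_p(T)$.

Let $\phi$ be a product of two Lipschitz functions of $z$, and fix $s<1$. The Cauchy–Schwarz inequality and the ergodic theorem give, on $\mathcal B_T$,
$$\frac1T\sum_{t\le sT}\phi(z_t)=s\,\mathbb E\phi(z_1^*)+o_p(1).\tag{28}$$

**Choice of the tests.** For $z$ in the range of $\Sigma$,
$$\sup\{a^\top z:\ a\in\mathbb Q^{n+d},\ s\,a^\top\Sigma a<1\}=\|z\|_{\Sigma^+}/\sqrt s.$$
Also $p^{-1}\sum_{i=1}^{p-1}(i/p)^{-1/2}\to2$ as $p\to\infty$. By monotone convergence, there are an integer $p$ and finite nonempty symmetric sets $\mathcal Q_1,\dots,\mathcal Q_{p-1}\subset\mathbb Q^{n+d}$, with $(i/p)\,a^\top\Sigma a<1$ for $a\in\mathcal Q_i$, such that
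$$\frac{\sqrt2\,\sigma}p\sum_{i=1}^{p-1}\mathbb E_\mu\Big[\|\lambda(x)\|_1\max_{a\in\mathcal Q_i}a^\top z(x)\Big]>\Gamma-\frac\epsilon4.\tag{29}$$
Choose a rational $\vartheta<1$ larger than all the numbers $(i/p)\,a^\top\Sigma a$. The tests are the triples $(i/p,\,g_ja^\top,\,\vartheta)$ with $i<p$, $j\le m$ and $a\in\mathcal Q_i$.

**Conclusion.** Work on $\mathcal B_T$, outside an event of probability $o(1)$. The first condition in $\mathcal W_T(\Theta)$ holds for every test. So does the third, by (28) and $|g_ja^\top z|^2=(a^\top z)^2$.

Suppose that none of the events $\mathcal W_T(\Theta)$ occurs. Then $\Theta+\nu_Tg_ja^\top\in\mathcal S_{iT/p}$ for every test. Consider coordinate $j$ of the constraint, and recall that $\mathcal Q_i$ is symmetric. For $t\le iT/p$, the output $g_j^\top\Theta z_t$ must be at least $\nu_T\max_{a\in\mathcal Q_i}a^\top z_t$ away from both of its limits. Lemma 2(a) gives
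$$\operatorname{gap}(z_t)\ge\nu_T\,\|\lambda(x_t)\|_1\max_{a\in\mathcal Q_i}a^\top z_t.$$
Sum this over $(i-1)T/p<t\le iT/p$ and then over $i<p$. By (28) and (29),
$$\sum_{t\le T_-}\operatorname{gap}(z_t)\ge\big(\Gamma-\epsilon/4-o_p(1)\big)\sqrt{T\ell}.$$
This contradicts (27), except on an event of probability $o(1)$. ∎
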